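# A sharp stepsize threshold for natural gradient updates of the Cholesky factor in Gaussian variational approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural gradient update of the Cholesky factor of a covariance matrix is available in closed form and preserves positive semidefiniteness. We show that its triangular structure limits the stepsize in high dimensions, even for Gaussian posteriors, and that the limit in dimension $d$ is asymptotically $\pi^4/\log^2 d$. Below this threshold, the update converges linearly whenever the initial covariance is dominated by the posterior covariance. Above it, the update diverges for some such posterior and initialization. We also find the exact worst-case overshoot of the variances below the threshold, and prove linear convergence for smooth, strongly log-concave posteriors without assuming bounded iterates. The update of the Cholesky factor of the precision matrix has no such threshold.

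## 1. Introduction

Natural gradients (Amari, 1998) are attractive in Gaussian variational approximation because they allow large steps. For a Gaussian posterior, natural gradient ascent in the natural parameter converges for every stepsize in $(0,1]$, in every dimension. Tan (2021) derived closed-form natural gradients for the Cholesky factor $C$ of the covariance matrix and the Cholesky factor $T$ of the precision matrix. The update of $C$ is especially convenient, as it needs only matrix products. All these updates discretize the same flow. However, the Cholesky updates discard the upper triangle of a matrix at every iteration, and this can multiply its operator norm by about $\pi^{-1}\log d$ (Kwapień and Pełczyński, 1970; Angelos et al., 1992). We ask whether this truncation restricts the stepsize, and by how much.

Existing guarantees leave the question open. Kumar et al. (2025) prove linear convergence of the update of $C$ for smooth, strongly log-concave posteriors. They assume that the iterates stay bounded in Frobenius norm and away from singularity, and their constants depend on these bounds. Cortinovis et al. (2026) use the same update to invert kernel matrices. They identify it as a triangular version of the Newton–Schulz iteration and note its local quadratic convergence. Lai and Chen (2026) obtain dimension-free stepsizes for two affine invariant discretizations, neither of which is the Cholesky update.

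We show that the update of $C$ has the sharp stepsize threshold $\pi^4/\log^2 d$. Hence no fixed stepsize works in all dimensions, and the bounded iterates assumption can fail for a Gaussian posterior with an isotropic initialization. The norm of the truncation operator does not determine the constant: it only shows that stepsizes up to about $\pi^2/\log^2 d$ are safe. To reach $\pi^4$, we control all eigenvalues at once. For the converse, we construct a Toeplitz precision matrix by running the iteration backwards from a state that is about to explode. As complements, we remove the bounded iterates assumption for log-concave posteriors, and show that a triangular solve removes the threshold for Gaussian posteriors.

Section 2 describes the updates and Section 3 studies the effect of triangular truncation. Section 4 presents the threshold. Log-concave posteriors are treated in Section 5, and updates without a threshold in Section 6. Section 7 concludes. All proofs are in the supplement.

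## 2. Natural gradient updates for mean and Cholesky factor

Let the posterior density of $\theta\in\mathbb R^d$ be proportional to $\exp\{-V(\theta)\}$. At iteration $t$ it is approximated by $q_t=\mathrm N(\mu_t,\Sigma_t)$, where $\Sigma_t=C_tC_t^\top$, $C_t$ is lower triangular and $C_0$ has a positive diagonal. Write $\mathrm{KL}_t=\mathrm{KL}\{q_t\,\|\,p(\cdot|y)\}$ for the Kullback–Leibler divergence.

For a square matrix $W$, let $\Phi(W)$ be its lower triangle with the diagonal halved, which is $\bar{\bar W}$ in Tan (2021). If $W$ is Hermitian, then
$$\Phi(W)+\Phi(W)^*=W,\qquad \|\Phi(W)\|_F^2\le\tfrac12\|W\|_F^2 .$$
Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will denote the operator norm. Eigenvalues $\lambda_k$ and singular values $s_k$ are listed in decreasing order, with $s_k=0$ for $k>d$.

Let $g_t=\mathrm E_{q_t}\nabla V$, $A_t=\mathrm E_{q_t}\nabla^2V$ and $M_t=C_t^\top A_tC_t$. With a constant stepsize $\rho$, the update in Theorem 1(i) of Tan (2021) is
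$$\mu_{t+1}=\mu_t-\rho\Sigma_tg_t,\qquad C_{t+1}=C_t(I+\rho X_t),\qquad X_t=\Phi(I-M_t).\tag{1}$$
Since $X_t+X_t^\top=I-M_t$,
$$\Sigma_{t+1}=\Sigma_t+\rho(\Sigma_t-\Sigma_tA_t\Sigma_t)+\rho^2C_tX_tX_t^\top C_t^\top.\tag{2}$$
The first two terms form the natural gradient update of $\Sigma$ itself. The third term keeps $\Sigma_{t+1}$ positive semidefinite.

If the posterior is $\mathrm N(\mu_*,A^{-1})$, then $A_t=A$ and
$$M_{t+1}=(I+\rho X_t)^*M_t(I+\rho X_t).\tag{3}$$
The eigenvalues of $M_t$ are ratios of variational to posterior variances. As the Hessian is constant, (3) also holds exactly for the stochastic Algorithm 1N of Tan (2021) with second order gradient estimates.

Some condition on the initialization is needed, since a very large $M_0$ causes divergence even when $d=1$. We assume $M_0\preceq I$, that is, $\Sigma_0\preceq A^{-1}$. This holds whenever $C_0$ is a small enough multiple of the identity. If the third term of (2) were absent, each eigenvalue of $M_t$ would follow $m\mapsto m+\rho m(1-m)$, and would increase to one for every $\rho\in(0,1]$.

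## 3. Effect of triangular truncation

The next two lemmas also hold for complex Hermitian matrices. Lemma 1 describes one step of (3).

**Lemma 1.** *Let $M_t\succeq0$ follow (3).*

*(i) $M_{t+1}$ has the same eigenvalues as $M_t+\rho M_t(I-M_t)+\rho^2M_t^{1/2}X_tX_t^*M_t^{1/2}$.*

*(ii) If $\|M_t\|\le\tau$ and $1+\rho\|X_t\|^2\le\tau\le1/\rho$, then $\|M_{t+1}\|\le\tau$.*

*(iii) If $\|M_s\|>1+4/\rho$ for some $s$, then $\|M_t\|\to\infty$ doubly exponentially fast.*

Thus the variance ratios are drawn towards a level as high as $1+\rho\|X_t\|^2$ instead of one, while $X_t$ itself grows with $M_t$. Lemma 2 measures this feedback. It is a finite-dimensional estimate of the kind known for Volterra operators (Gohberg and Krein, 1970); see Sukochev et al. (2019) for related singular value bounds. We include a proof because the constant $1/(2\pi)$ matters here.

**Lemma 2.** *(i) If $M\succeq0$ is $d\times d$ and $1\le j\le d$, then*
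$$s_{2j-1}\{\Phi(I-M)\}\le\frac54\max(1,\|M\|)+\frac1{2\pi}\sum_{k=j+1}^d\frac{\lambda_k(M)}k .$$

*(ii) There is an absolute constant $K$ such that $\|\Phi(W)\|\le K(1+\|W\|)\log(e+\|W\|_F)$ for all Hermitian $W$.*

### 3.1. An illustration using eigenvalue profiles

This subsection is heuristic and is not used in the proofs. Throughout the paper, let
$$\varepsilon=\sqrt\rho/(2\pi).$$
Place the $k$th eigenvalue of $M_t$ at $x=\varepsilon\log(d/k)$, and call the resulting profile $m(x)$. Lemma 2 bounds the corresponding singular value of $\sqrt\rho X_t$ by approximately $u(x)=\int_0^xm$. If this bound is attained and the singular vectors align with the eigenvectors, then Lemma 1 suggests that, in time $\tau=\rho t$,
$$\partial_\tau m=m(1+u^2-m).\tag{4}$$
The positive equilibrium solves $u'=1+u^2$, so $u=\tan x$ and $m=\sec^2x$. It is finite on $[0,\varepsilon\log d]$ exactly when $\varepsilon\log d<\pi/2$, that is, when $\rho<\pi^4/\log^2d$.

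## 4. Stepsize threshold for Gaussian posteriors

**Theorem 1.** *For every $\delta>0$ there is a $d_0$ such that the following hold for (1) when $d\ge d_0$.*

*(i) Let $0<\rho\le(\pi^4-\delta)/\log^2d$. For every Gaussian posterior and every initialization with $\nu I\preceq M_0\preceq I$, where $\nu>0$, the sequence $\mathrm{KL}_t$ is nonincreasing, and*
$$\mathrm{KL}_t\le(1-\rho/2)^{t-t_0}\,\mathrm{KL}_0\qquad\text{for } t\ge t_0=\lceil3\rho^{-1}\log(1/\nu)\rceil .$$

*(ii) Let $\rho\ge(\pi^4+\delta)/\log^2d$. There is a Gaussian posterior with $d^{-1/2}I\preceq A\preceq I$ such that, from $C_0=I$ and any $\mu_0$, both $\|\Sigma_t\|$ and $\mathrm{KL}_t$ tend to infinity doubly exponentially fast.*

The divergence is not a local instability. The derivative of (3) at $M=I$ is $1-\rho$ times the identity in every dimension, so a linearization at the optimum cannot detect it. It is caused by the third term of (2), the same term that protects positive semidefiniteness. Taking $\rho=1$ also shows that the triangular Newton–Schulz iteration can diverge under a scaling for which the classical iteration always converges.

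Below the threshold, the variational variances may exceed the posterior variances before converging. Theorem 2 gives the worst case exactly.

**Theorem 2.** *Let $d\to\infty$ and $\rho\to0$ with $\sqrt\rho\log d/(2\pi)\to\xi\in(0,\pi/2)$. Then the iterates of (3) satisfy*
$$\sup_{0\prec M_0\preceq I}\ \sup_{t\ge0}\|M_t\|\longrightarrow\sec^2\xi .$$

For example, at a quarter of the threshold stepsize we have $\xi=\pi/4$. The variance in some direction can then reach twice its posterior value, and asymptotically no more.

The upper bounds in Theorems 1 and 2 are proved in the supplement S2, and the lower bounds in S3 and S4. The lower bounds use Toeplitz matrices, on which $\Phi$ acts through the Hilbert transform. Two ideas there come from the study of singularities in partial differential equations. One is to replace a singular integral by an ordinary integral when the function varies slowly on a logarithmic scale (Elgindi, 2021). The other is to construct an exploding solution backwards in time (Merle, 1990).

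## 5. Log-concave posteriors

The order $1/\log^2d$ remains sufficient beyond Gaussian posteriors. Suppose that $V$ is twice continuously differentiable and that, for some $A\succ0$, $\kappa\ge1$ and $\nu>0$,

**(A1)** $A\preceq\nabla^2V(\theta)\preceq\kappa A$ for all $\theta$;

**(A2)** $\nu A^{-1}\preceq\Sigma_0\preceq A^{-1}$.

The smallest possible $\kappa$ is the affine invariant condition number of Lai and Chen (2026). If $\Sigma_0$ is the inverse Hessian at any point, then (A2) holds with $\nu=1/\kappa$. Let $\mathrm{KL}_*$ be the minimum divergence over all Gaussian densities.

**Theorem 3.** *Assume (A1) and (A2). If $0<\rho\le\kappa^{-2}(3+\pi^{-1}\log d)^{-2}$, then the iterates of (1) satisfy $\Sigma_t\preceq2A^{-1}$ for all $t$, and*
$$\mathrm{KL}_t-\mathrm{KL}_*\le\Big(1-\frac\rho{4\kappa}\Big)^{t-t_0}(\mathrm{KL}_0-\mathrm{KL}_*)\qquad\text{for } t\ge t_0=\lceil3\rho^{-1}\log(1/\nu)\rceil .$$

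This bound holds in every dimension. As in Kumar et al. (2025) and Lai and Chen (2026), the proof combines a descent estimate with gradient domination. Lemma 2 supplies the bound on the iterates. By Theorem 1(ii), the dependence of the stepsize on $d$ is of optimal order. We do not claim that its dependence on $\kappa$ is optimal.

## 6. Updates without a threshold

Let $\Sigma_t^{-1}=T_tT_t^\top$ and $M_t=T_t^{-1}A_tT_t^{-\top}$. The update in Theorem 1(ii) of Tan (2021) is
$$T_{t+1}=T_t\{I-\rho\,\Phi(I-M_t)\}.\tag{5}$$
Here the second order term is added to the precision matrix, so it reduces the variances. The same effect can be obtained for $C$ by replacing the product in (1) with a triangular solve,
$$C_{t+1}=C_t(I-\rho X_t)^{-1},\tag{6}$$
which agrees with (1) to first order in $\rho$.

**Theorem 4.** *Let the posterior be Gaussian, $0\prec M_0\preceq I$ and $0<\rho\le1$. Under (5) or (6), with the mean updated as in (1), $M_t\preceq I$ for all $t$ and $\mathrm{KL}_t\to0$, in every dimension.*

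For $\rho=1$, update (5) is Newton's method for $TT^\top=A$, a matrix analogue of the spectral factorization method of Wilson (1969). The short proof uses a monotonicity argument of the same kind as his. Theorems 3 and 4 are proved in the supplement S5.

## 7. Conclusion

The natural gradient updates of $C$ and $T$ have nearly the same formula but different stability properties. For Gaussian posteriors and underdispersed initializations, the update of $T$ converges for all stepsizes up to one. The update of $C$ has the threshold $\pi^4/\log^2d$, which one triangular solve per iteration removes.

The threshold is a worst-case, asymptotic result. The quantity $\pi^4/\log^2d$ falls below one only when $d$ exceeds about $1.9\times10^4$, and our proof gives no useful value of $d_0$. For moderate dimensions, Theorem 3 is the applicable guarantee. We have not treated first order stochastic gradients, momentum or normalized steps. The divergent posterior is also tailored to the order of the variables, and it would be interesting to know what a random ordering does to the threshold.

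---

# Supplementary material

## S1. Triangular truncation

### S1.1. Proof of Lemma 1

Let $Y=I+\rho X_t$. The matrices $Y^*M_tY$ and $M_t^{1/2}YY^*M_t^{1/2}$ have the same eigenvalues, and
$$YY^*=I+\rho(I-M_t)+\rho^2X_tX_t^*.\tag{S1}$$
This proves (i).

In (ii), the matrix in (i) is at most $M_t+\rho M_t(\tau I-M_t)$. The claim follows from the identity
$$m+\rho m(\tau-m)-\tau=(1-\rho m)(m-\tau).\tag{S2}$$

For (iii), let $v$ be a unit eigenvector of $M_t$ for $\lambda=\|M_t\|$. Then $\|X_t^*v\|\ge|\mathrm{Re}\,v^*X_tv|=|1-\lambda|/2$, so (i) gives
$$\|M_{t+1}\|\ge\lambda\{1+\rho(1-\lambda)/2\}^2 .$$
For $\lambda>1+4/\rho$, the squared factor exceeds one and increases with $\lambda$. Hence $\|M_t\|\to\infty$, and eventually $\|M_{t+1}\|\ge\|M_t\|^2$. ∎

### S1.2. Proof of Lemma 2

For Hermitian $W$, define the Hermitian matrix $\mathcal S(W)$ with entries $i\,\mathrm{sgn}(k-l)W_{kl}$. Then
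$$\Phi(W)=\tfrac12\{W-i\mathcal S(W)\},\qquad \mathrm{tr}\{P\mathcal S(W)\}=-\mathrm{tr}\{W\mathcal S(P)\}.$$
We first show that, for an orthogonal projection $P$ of rank $j$,
$$\lambda_k\{\pm\mathcal S(P)\}\le\frac j{\pi(k-j)}\qquad(k>j).\tag{S3}$$

Take $r>0$ that is not an eigenvalue of $\mathcal S(P)$, and let $n_r$ be the number of eigenvalues above $r$. For $h\in[0,1]$, put $Q(h)=\mathcal S(P)-rI+ihP$. Its eigenvalues lie in the closed upper half-plane. None is zero, because $Q(h)v=0$ forces $hPv=0$ and then $\mathcal S(P)v=rv$. The sum $\alpha(h)$ of their arguments in $[0,\pi]$ is therefore a continuous argument of $\det Q(h)$.

This determinant is a polynomial in $h$ of degree at most $j$, with no zero in $[0,1]$. The argument of each linear factor changes by at most $\pi$, so $\alpha(1)-\alpha(0)\le\pi j$. Now $\alpha(0)=\pi(d-n_r)$. Also $Q(1)=2i\Phi(P)-rI$ is triangular, so
$$\alpha(1)=\sum_k\{\pi-\arctan(P_{kk}/r)\}\ge\pi d-j/r .$$
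Hence $n_r\le j+j/(\pi r)$, which gives (S3) with the plus sign. The minus sign follows because $-\mathcal S(P)$ is the transpose of $\mathcal S(P^\top)$.

Next, let $P$ project onto the top $j$ eigenvectors of $\pm\mathcal S(M)$. The trace inequality for Hermitian matrices gives
$$j\lambda_j\{\pm\mathcal S(M)\}\le\mp\mathrm{tr}\{M\mathcal S(P)\}\le\sum_k\lambda_k(M)\,\lambda_k\{\mp\mathcal S(P)\}.$$
Since $\|\mathcal S(P)\|_F\le\sqrt j$, the terms with $k\le2j$ contribute at most $\sqrt2\,j\|M\|$. For the others, use (S3) and $\lambda_k(M)\le\lambda_{k-j}(M)$. It follows that all but at most $2j-2$ eigenvalues of $\mathcal S(M)$ have modulus at most
$$\sqrt2\,\|M\|+\frac1\pi\sum_{k>j}\frac{\lambda_k(M)}k .\tag{S4}$$
As $\Phi(I-M)=\frac12(I-M)+\frac i2\mathcal S(M)$ and $(1+\sqrt2)/2<5/4$, this proves (i).

For (ii), apply (S4) with $j=1$ to the positive and negative parts of $W$. Their $k$th eigenvalues are at most $\min(\|W\|,\|W\|_F/\sqrt k)$. Splitting the sum at $k=(e+\|W\|_F)^2$ gives the result. ∎

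## S2. Convergence below the threshold

### S2.1. An invariant set

**Lemma S1.** *Let $\xi_0,\eta>0$ with $\xi_0+\eta<\pi/2$, and put $B=\sec^2(\xi_0+\eta)$. Let $\rho$ be small enough, depending only on $\xi_0$ and $\eta$. If $\varepsilon\log d\le\xi_0$ and $0\preceq M_0\preceq I$, then $\|M_t\|\le B$ for all $t$.*

*Proof.* Put $x_j=\varepsilon\log(d/j)$ and $\tau_j=\sec^2(x_j+\eta)\in[1,B]$. Writing $(\cdot)_+$ for the positive part, we show by induction that
$$\mathrm{tr}(M_t-\tau_jI)_+\le2B^2(j-1)\qquad(j=1,\dots,d).\tag{S5}$$
This holds at $t=0$, and the case $j=1$ gives $\|M_t\|\le B$.

Assume (S5) at time $t$. Then $k\{\lambda_k(M_t)-\tau_j\}\le2B^2(j-1)$ for all $j$ and $k$. Choose $j=\lceil\varepsilon k\rceil$, so that $j-1\le\varepsilon k$ and $0\le x_j-x_k\le\varepsilon\log(1/\varepsilon)$. This gives $\lambda_k(M_t)\le\tau_k+o(1)$ as $\rho\to0$, uniformly in $k$, $d$ and $t$.

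Since $\tau_k/k$ decreases in $k$ and $\varepsilon\sum_{k=2}^d1/k\le\xi_0$, Lemma 2(i) gives, for every $j$,
$$\sqrt\rho\,s_{2j-1}(X_t)\le\int_0^{x_j}\sec^2(x+\eta)\,dx+o(1)=\tan(x_j+\eta)-\tan\eta+o(1).$$
For small $\rho$ this is at most $\tan(x_j+\eta)$. Therefore $\rho X_tX_t^*\preceq(\tau_j-1)I+R_j$, where $R_j\succeq0$ has rank at most $2j-2$ and norm at most $B$.

By Lemma 1(i), $M_{t+1}$ has the eigenvalues of a matrix bounded above by
$$M_t+\rho M_t(\tau_jI-M_t)+\rho M_t^{1/2}R_jM_t^{1/2}.$$
The function $\mathrm{tr}(\cdot)_+$ is monotone and subadditive. Using (S2), $\rho B\le1$ and $\tau_j\ge1$, we obtain
$$\mathrm{tr}(M_{t+1}-\tau_jI)_+\le(1-\rho)\,\mathrm{tr}(M_t-\tau_jI)_++\rho B^2(2j-2)\le2B^2(j-1).\qquad∎$$

Letting $\xi_0\downarrow\xi$ and $\eta\downarrow0$ gives the upper bound in Theorem 2.

### S2.2. Proof of Theorem 1(i)

For large $d$, the stepsize is small and $\varepsilon\log d$ is bounded away from $\pi/2$. By Lemma S1, $\|M_t\|\le B$ with $B$ depending only on $\delta$, and we may assume $2\rho B\le1$.

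The map $m\mapsto m+\rho m(1-m)$ is then increasing on $[0,B]$. By Lemma 1(i), the smallest eigenvalue of $M_t$ grows by a factor of at least $1+\rho/2\ge e^{\rho/3}$ while it is below $1/2$, and never returns below $1/2$. Thus $M_t\succeq I/2$ for $t\ge t_0$.

Write
$$2\,\mathrm{KL}_t=D_t+\|A^{1/2}(\mu_t-\mu_*)\|^2,\qquad D_t=\mathrm{tr}M_t-d-\log\det M_t .$$
Let $W=I-M_t$. Lemma 1(i) and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give
$$\begin{aligned}D_{t+1}-D_t&=\rho\,\mathrm{tr}(M_tW)+\rho^2\mathrm{tr}(M_tX_tX_t^\top)-2\sum_k\log(1+\rho W_{kk}/2)\\&\le-\rho\{1-\rho(B+1)/2\}\|W\|_F^2\le-\tfrac\rho2\|W\|_F^2 .\end{aligned}$$
For $t\ge t_0$ we have $D_t\le\|W\|_F^2$, because $m-1-\log m\le(m-1)^2$ for $m\ge1/2$.

Finally, each step multiplies $A^{1/2}(\mu_t-\mu_*)$ by $I-\rho A^{1/2}\Sigma_tA^{1/2}$. The norm of this matrix is $1-\rho\lambda_d(M_t)$, which is at most one, and at most $1-\rho/2$ for $t\ge t_0$. ∎

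## S3. An exploding sequence of symbols

### S3.1. The iteration on symbols

For a function $m$ on the circle with Fourier coefficients $\hat m(k)$, let $\mathcal T(m)$ be the $n\times n$ Toeplitz matrix with entries $\hat m(k-l)$. The conjugate function
$$\tilde m(\omega)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}m(\omega')\cot\frac{\omega-\omega'}2\,d\omega'$$
has coefficients $-i\,\mathrm{sgn}(k)\hat m(k)$. Hence $\Phi\{\mathcal T(m)\}=\frac12\mathcal T(m+i\tilde m)$. Put
$$w=-\tfrac12\sqrt\rho\,\tilde m,\qquad\beta=1+\tfrac\rho2(1-m)+i\sqrt\rho\,w,\qquad G[m]=|\beta|^2 .$$
Then $I+\rho\Phi\{I-\mathcal T(m)\}=\mathcal T(\beta)$, and the counterpart of (3) for symbols is
$$m_{t+1}=m_tG[m_t].\tag{S6}$$

Let $\mathcal H$ be the set of nonnegative, absolutely continuous functions on $\mathbb R$ that vanish outside $[0,2]$ and have a square integrable derivative. We regard $m\in\mathcal H$ as a function on the circle by setting $\tan(\omega/2)=e^{-x/\varepsilon}$ for $\omega\in(0,\pi)$, and $m=0$ on $[-\pi,0]$. Derivatives and $L^2$ norms refer to the variable $x$. Define
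$$u(x)=\int_0^xm,\qquad z=1+u,\qquad Z=z(2),\qquad B=1+\|m\|_\infty .$$
These quantities, and $w$ and $\beta$, inherit any subscript of $m$.

**Lemma S2.** *Let $\rho\le1$ and $m\in\mathcal H$. On the lower half of the circle, $|w|\le Z$. On the upper half, $w=u+r$, where for an absolute constant $K$,*
$$\|r\|_\infty\le K\sqrt\rho\,B\log(e+\|m'\|_2),\qquad\|r'\|_2\le K\sqrt\rho\,\|m'\|_2 .$$
*Moreover, the linear map $m\mapsto w$ is bounded on $L^2[0,2]$.*

*Proof.* The substitution $y=\tan(\omega/2)$, $y_1=e^{-x_1/\varepsilon}$ gives
$$w=\mathrm{p.v.}\!\int m(x_1)\Big(\frac{y_1}{y_1-y}-\frac{y_1^2}{1+y_1^2}\Big)dx_1 .$$
If $y<0$, both fractions lie in $(0,1)$, which proves the first claim.

Now let $y=e^{-x/\varepsilon}$ and $v=(x-x_1)/\varepsilon$. The first fraction equals $1\{v>0\}+k(v)$, where $k(v)=\mathrm{sgn}(v)/(e^{|v|}-1)$. The second fraction contributes a constant of modulus at most $\varepsilon B$. Up to that constant,
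$$r(x)=\varepsilon\,\mathrm{p.v.}\!\int m(x-\varepsilon v)k(v)\,dv=\varepsilon\int_0^\infty\frac{m(x-\varepsilon v)-m(x+\varepsilon v)}{e^v-1}\,dv .$$
The kernel $k$ differs from the truncated Hilbert kernel $1\{|v|<1\}/v$ by an integrable function, so its Fourier transform is bounded. This proves both $L^2$ statements. The numerator in the last integral has modulus at most $\min(B,\sqrt{2v}\,\|m'\|_2)$. Splitting the integral at $v=(e+\|m'\|_2)^{-2}$ gives the bound on $\|r\|_\infty$. ∎

**Lemma S3.** *There is an absolute constant $K$ with the following property. If $m_+\in\mathcal H$ and $\rho B_+\le1/K$, then some $m\in\mathcal H$ satisfies*
$$mG[m]=m_+,\qquad m\le2m_+,\qquad\|m'\|_2\le(1+K\rho B_+)\|m_+'\|_2+KB_+^2 .$$

*Proof.* The set $\{m\in\mathcal H:m\le2m_+,\ \|m'\|_2\le R\}$ is convex and compact in $L^2[0,2]$. On this set, $G[m]\ge1-2\rho B_+\ge1/2$, and $m\mapsto m_+/G[m]$ is continuous by Lemma S2.

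We have $|G'|\le2\sqrt G\,|\beta'|$. Since $w'=m+r'$, also $\|\beta'\|_2\le K_1(\rho R+B_+)$. Thus
$$\|(m_+/G[m])'\|_2\le(1+4\rho B_+)\|m_+'\|_2+K_2\rho B_+R+K_2B_+^2$$
for absolute constants $K_1$ and $K_2$. When $K_2\rho B_+\le1/2$, we can choose $R$ so that the right side equals $R$, and this $R$ obeys the stated bound. The map then sends the set into itself. By Schauder's theorem, it has a fixed point. ∎

### S3.2. The limiting equation

**Lemma S4.** *Fix $0<b<\pi/2$. On $[0,b]$, the equation*
$$\partial_\tau f=\mathcal F(f):=f(1+v^2-f),\qquad v(\tau,x)=\int_0^xf(\tau,x_1)\,dx_1,\qquad f(0,x)=\tfrac12\sin(\pi x/b),$$
*has a solution in $C^1[0,b]$ for all $\tau\ge0$. The solution vanishes at $x=0$ and $x=b$. For $0<x<b$, it increases to $\sec^2x$ as $\tau\to\infty$.*

*Proof.* The map $\mathcal F$ is locally Lipschitz on $C^1[0,b]$, so a local solution exists. Put $h=1+v^2-f$. Since $\partial_\tau f=fh$, the sign and zeros of $f$ are preserved. Also
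$$\partial_\tau h=2v\int_0^xfh-fh,\qquad h(0,\cdot)\ge1/2 .$$
While $h>0$ on $[0,b]$ we have $\partial_\tau h\ge-fh$, so $h$ stays positive.

Hence $f$ increases in $\tau$, and $\partial_xv\le1+v^2$. This gives $v\le\tan x$ and $f\le\sec^2x$. The derivative $\partial_xf$ obeys a linear equation with bounded coefficients, so the solution is global.

Let $f_\infty$ and $v_\infty$ be the monotone limits. For $0<x<b$, both $\log f$ and its time derivative $h$ converge, so $h\to0$. Thus $v_\infty'=f_\infty=1+v_\infty^2$, and $v_\infty=\tan x$. ∎

### S3.3. The backward construction

Let $\ell=\log(1/\rho)$ and $\gamma_t=\min(1,\rho Z_t^2)$. From here to the end of S4, $K$ denotes constants that may change from line to line and may depend on fixed parameters, but not on $\rho$ or $t$. Terms $o(1)$ refer to $\rho\to0$.

**Lemma S5.** *Fix $\xi_1\in(\pi/2,2)$. For all small $\rho$, there are $N\le K/\rho$ and a solution $m_0,\dots,m_{N+1}\in\mathcal H$ of (S6) such that:*

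*(a) $m_0\le3/4$;*

*(b) for $t\le N$, we have $Z_t\le\rho^{-2/3}$, $B_t\le KZ_t^{3/2}$, $\|w_t\|_\infty\le2Z_t$ and $\|m_t'\|_2\le e^{\ell^2}$;*

*(c) $Z_s\le KZ_t$ for $s\le t\le N$, and $\sum_{t\le N}\gamma_t\le K\ell$;*

*(d) $m_{N+1}\ge\rho^{-9/8}/K$ on a subinterval of $[0,\xi_1]$ of length $\rho$.*

*Proof.* **Step 1: the state at time $N$.** Put $c=1/80$ and
$$\Psi(z)=cz\min(z^{1/2},\rho^{-1/4}).$$
By Lemma S4, we can fix $b<\pi/2$ and $\tau_0$ such that $z_*=1+v(\tau_0,b)$ satisfies $2/(c\sqrt{z_*})<\xi_1-\pi/2$. Let $N=\lceil\tau_0/\rho\rceil$, and set $m_N=f(\rho N,\cdot)$ on $[0,b]$.

For $x>b$, define $m_N$ by the differential equation $m_N=z_N'=\chi\Psi(z_N)$. The cutoff $\chi$ rises linearly from 0 to 1 on $[b,b+\rho]$. It equals 1 until the point $x_*$ where $z_N=\rho^{-5/8}$, falls linearly to 0 on $[x_*,x_*+\rho]$, and vanishes afterwards. Integrating $1/\Psi$ gives
$$x_*+\rho\le b+2/(c\sqrt{z_*})+o(1)<\xi_1 .$$
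Since $(\log z_N)'\le\rho^{-1/4}$ beyond $b$, we have $z_N=\{1+o(1)\}\rho^{-5/8}$ on $[x_*-\rho,2]$. Also $\|m_N'\|_2\le K\rho^{-2}$.

Call a time $t$ *good* if $m_t\in\mathcal H$ has been defined and
$$Z_t\le\rho^{-2/3},\qquad\|m_t'\|_2\le e^{\ell^2},\qquad|m_t-f(\rho t,\cdot)|\le\tfrac14\ \text{ on }[0,b],\qquad m_t\le2\Psi(z_t)\ \text{ on }[b,2].$$
Time $N$ is good. At a good time, $B_t\le K\Psi(Z_t)$, and hence
$$B_t\le KZ_t^{3/2},\qquad B_t\le K\rho^{-1/4}Z_t,\qquad\rho B_t\le K\rho^{1/12}\gamma_t^{1/2},\qquad\rho B_t\le K\gamma_t .\tag{S7}$$

Suppose that $t+1,\dots,N$ are good, each state before $N$ having been obtained from its successor by Lemma S3. By (S7), that lemma also defines $m_t$. We show in Steps 2–5 that $t$ is good. Throughout, $t\le s<N$.

**Step 2: the error in one step.** Lemma S3 gives $B_s\le2B_{s+1}$, $Z_s\le2Z_{s+1}$ and $\log(e+\|m_s'\|_2)\le K\ell^2$. By Lemma S2 and (S7), both $\rho B_s$ and $\sqrt\rho\|r_s\|_\infty$ are at most $K\ell^2\rho^{1/12}\gamma_{s+1}^{1/2}$. Now
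$$G[m_s]=\{1+\rho(1+u_s^2-m_s)\}+\tfrac14\rho^2(1-m_s)^2+2\rho u_sr_s+\rho r_s^2 .$$
The term in braces is at least $(1+\rho u_s^2)/2$, and $\sqrt\rho\,u_s/(1+\rho u_s^2)\le2\gamma_{s+1}^{1/2}$. Therefore
$$m_{s+1}=e^{\psi_s}m_s\{1+\rho(1+u_s^2-m_s)\},\qquad|\psi_s|\le\sigma_s:=K\ell^2\rho^{1/12}\gamma_{s+1}=o(1).\tag{S8}$$

**Step 3: the interval $[b,2]$.** Fix $x\in[b,2]$ and put $a=\rho\{1+u_s(x)^2\}$. We have
$$\int_0^xm_s(1+u_s^2)=u_s+\tfrac13u_s^3\le\tfrac13(1+u_s)(1+u_s^2).$$
Integrating (S8) thus gives $z_{s+1}\le e^{\sigma_s}z_s(1+a/3)$ at $x$. We claim that
$$\rho m_s\le a/5,\qquad\Psi(z_{s+1})\le e^{2\sigma_s}(1+4a/5)\Psi(z_s).\tag{S9}$$

Suppose first that $a\le1$. Note that $\Psi(\lambda z)\le\lambda^{3/2}\Psi(z)$ for $\lambda\ge1$. The second inequality follows from $(1+a/3)^{3/2}\le1+4a/5$. Also $z_{s+1}\le3z_s/2$, so
$$m_s\le2m_{s+1}\le4\Psi(z_{s+1})\le8\Psi(z_s)\le16c(1+u_s^2),$$
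which is the first inequality.

Suppose next that $a>1$. The first inequality holds because $\rho B_s=o(1)$. The second holds because $z_s\ge\rho^{-1/2}$, and $\Psi$ is linear beyond $\rho^{-1/2}$.

Combining (S8) and (S9) gives
$$\frac{m_s}{\Psi(z_s)}\le e^{3\sigma_s}\frac{m_{s+1}}{\Psi(z_{s+1})}\qquad\text{on }[b,2].\tag{S10}$$
On $[0,b]$ we have $m_s\le2m_{s+1}\le K$. Hence $B_s\le KZ_s^{3/2}$ for all $s$ in the range, including $s=t$.

**Step 4: summing the errors.** Integrating (S8) over $[0,2]$ gives
$$Z_{s+1}\ge e^{-\sigma_s}\{Z_s+\tfrac13\rho(Z_s-1)^3-\rho B_sZ_s\}\ge e^{-\sigma_s}Z_s(1+\tfrac14\rho Z_s^2-K\rho).$$
Consequently,
$$\log Z_{s+1}-\log Z_s\ge\gamma_s/5-K\rho-\sigma_s .\tag{S11}$$
Sum this over $t\le s<N$. We have $\log Z_N\le\ell$, $\rho N\le K$ and $\sum\sigma_s\le K\ell^2\rho^{1/12}(1+\sum\gamma_s)$. It follows that
$$\sum_s\gamma_s\le K\ell,\qquad\sum_s\sigma_s\le K\ell^3\rho^{1/12}=o(1).$$

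By (S11) again, $Z_t\le KZ_{t'}$ whenever $t\le t'\le N$. In particular, $Z_t\le K\rho^{-5/8}\le\rho^{-2/3}$. Since $m_N\le\Psi(z_N)$ on $[b,2]$, (S10) gives $m_t\le2\Psi(z_t)$ there. Iterating the derivative bound in Lemma S3 and using (S7) gives
$$\|m_t'\|_2\le e^{K\ell}\{\|m_N'\|_2+KN\rho^{-2}\}\le e^{\ell^2}.$$

**Step 5: the interval $[0,b]$.** On this interval, $u_s$ depends only on the restriction of $m_s$ to $[0,b]$, and (S8) reads
$$m_{s+1}-m_s=\rho\mathcal F(m_s)+O(\sigma_s).$$
The sequence $f(\rho s,\cdot)$ satisfies the same relation with error $O(\rho^2)$. Let $d_s$ be the uniform distance between $m_s$ and $f(\rho s,\cdot)$ on $[0,b]$. As $\mathcal F$ is Lipschitz on bounded subsets of $C[0,b]$,
$$(1-K\rho)d_s\le d_{s+1}+K(\sigma_s+\rho^2),\qquad d_N=0 .$$
Hence $d_t=o(1)$, and $t$ is good. None of the constants depends on $t$, so by induction all of $0,\dots,N$ are good.

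**Step 6: conclusion.** Step 4 proves (c). Lemma S2 and (S7) give $\|r_t\|_\infty\le K\ell^2\rho^{1/4}Z_t=o(Z_t)$, which completes (b).

For (a), we have $m_0\le3/4$ on $[0,b]$, so $z_0(b)<9/4$. On $[b,2]$, the bound $m_0\le2cz_0^{3/2}$ gives $(z_0^{-1/2})'\ge-c$. Hence $z_0\le4$ and $m_0\le16c=1/5$ there.

For (d), on $[x_*-\rho,x_*]$ we have $m_N\ge\rho^{-7/8}/K$ and $w_N\ge\rho^{-5/8}/2$. Thus $m_{N+1}\ge\rho w_N^2m_N\ge\rho^{-9/8}/K$. ∎

## S4. From symbols to matrices

### S4.1. Reduction to complex matrices

Replace each complex entry $a+ib$ by the block $\left(\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right)$. This preserves products, adjoints, operator norms and the semidefinite order. It commutes with $\Phi$ on Hermitian matrices, because their diagonal entries are real. A complex solution of (3) of size $n$ therefore yields a real solution of size $2n$. Adding an identity block, which (3) leaves fixed, gives a real solution of any size $d\ge2n$. It is realized by the choice $A=M_0$ and $C_0=I$.

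### S4.2. Proof of Theorem 1(ii)

Fix $\pi/2<\xi_1<\xi_2<2$ such that the hypothesis implies $\varepsilon\log d\ge\xi_2$. First let $\rho\le\rho_0$, where $\rho_0$ is a sufficiently small constant depending on $\delta$.

Take $n=\lfloor e^{\xi_2/\varepsilon}/2\rfloor$ and the symbols of Lemma S5. Start (3) from
$$M_0=\mathcal T(m_0)+n^{-1/2}I,$$
so that $d^{-1/2}I\preceq M_0\preceq I$. Suppose, for a contradiction, that $\|M_t\|\le5/\rho$ for all $t$. Put $\Delta_t=M_t-\mathcal T(m_t)$, so that $\|\Delta_0\|_F=1$.

**A recursion for the error.** Write $[g]^2=\sum_k|k||\hat g(k)|^2$. Let $\Pi$ be the projection of $L^2$ of the circle onto the frequencies $1,\dots,n$. Then $\mathcal T(fg)-\mathcal T(f)\mathcal T(g)$ is the matrix of $\Pi f(1-\Pi)g\Pi$. Counting entries shows that $\|(1-\Pi)g\Pi\|_F\le[g]$, and likewise $\|\Pi f(1-\Pi)\|_F\le[f]$. Applying these bounds twice, with $[\beta_t]\le\rho[m_t]$, gives
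$$\|\mathcal T(\beta_t)^*\mathcal T(m_t)\mathcal T(\beta_t)-\mathcal T(m_{t+1})\|_F\le2\rho B_t\|\beta_t\|_\infty[m_t].$$
By Parseval's identity,
$$[m_t]^2=\frac1{2\pi}\Big|\int\tilde m_t\,dm_t\Big|\le K\rho^{-1/2}\|w_t\|_\infty\|m_t'\|_2 .$$
By (b), the preceding Frobenius norm is therefore at most $e^{\ell^2}$ for $t\le N$.

The matrix $Y_t=I+\rho X_t$ equals $\mathcal T(\beta_t)-\rho\Phi(\Delta_t)$. Since $\Phi$ contracts the Frobenius norm,
$$\|\Delta_{t+1}\|_F\le L_t\|\Delta_t\|_F+e^{\ell^2},\qquad L_t=\|Y_t\|^2+\rho B_t(\|Y_t\|+\|\beta_t\|_\infty).\tag{S12}$$
By (S1), $\|Y_t\|^2\le1+\rho+\rho^2\|X_t\|^2$.

**First phase.** Let $t_1\le N$ be the first time at which $Z_t>\rho^{-1/3}$. We prove by induction that
$$\sqrt\rho\,\|X_t\|\le4Z_t\qquad(t<t_1).\tag{S13}$$
Let $t\le t_1$, and assume (S13) at all times $s<t$. Then $L_s\le1+K\gamma_s$ at those times, so (c) and (S12) give
$$\|\Delta_t\|_F\le e^{K\ell}(1+Ne^{\ell^2})\le e^{2\ell^2}.\tag{S14}$$

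Now suppose that $t<t_1$. Apply Lemma 1(ii) at the earlier times with $\tau=17\max_{s\le t}Z_s^2\le1/\rho$. Together with (c), this gives $\|M_t\|\le KZ_t^2$, and hence $\|\Delta_t\|\le KZ_t^2$. By Lemma 2(ii) and (S14),
$$\sqrt\rho\,\|\Phi(\Delta_t)\|\le K\sqrt\rho\,Z_t^2\ell^2\le Z_t .$$
By (b), $\sqrt\rho\,\|\Phi\{I-\mathcal T(m_t)\}\|\le\sqrt\rho\,B_t+\|w_t\|_\infty\le3Z_t$. Adding these bounds proves (S13) at time $t$. Thus (S14) holds for all $t\le t_1$.

**Second phase.** For $t_1\le t\le N$, (c) gives $\gamma_t\ge\rho^{1/3}/K$. There are therefore at most $K\ell\rho^{-1/3}$ such times. At each of them, $\|M_t\|\le5/\rho$ and $\log n\le K\rho^{-1/2}$, so Lemma 2(i) gives $\|X_t\|\le K\rho^{-3/2}$. Hence $L_t\le\rho^{-K}$, and (S12) yields
$$\|\Delta_{N+1}\|_F\le\exp(K\ell^2\rho^{-1/3})=\exp\{o(1/\varepsilon)\}.\tag{S15}$$

**The contradiction.** The interval in (d) corresponds to an arc $J$ of length $|J|\ge\rho e^{-\xi_1/\varepsilon}$. Thus
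$$n|J|\ge\exp\{(\xi_2-\xi_1)/(2\varepsilon)\}.$$
The vectors $v_j=n^{-1/2}(e^{-ik\omega_j})_{k=1}^n$, where $\omega_j=2\pi j/n$, are orthonormal. The number $v_j^*\mathcal T(m)v_j$ is the Fejér mean of $m$ at $\omega_j$. The Fejér kernel is nonnegative, has mass one, and has mass $O\{1/(n|J|)\}$ outside $[-|J|/4,|J|/4]$. So, for every $\omega_j$ in the middle half of $J$,
$$v_j^*\mathcal T(m_{N+1})v_j\ge\{1-o(1)\}\min_Jm_{N+1}\ge5/\rho+1 .$$
For these $j$ we have $|v_j^*\Delta_{N+1}v_j|\ge1$. Hence $\|\Delta_{N+1}\|_F^2\ge n|J|/K$, which contradicts (S15). We conclude that $\|M_t\|>5/\rho\ge1+4/\rho$ for some $t$.

**Large stepsizes.** For $\rho>\rho_0$, take $n=\lfloor d/2\rfloor$ and $M_0=\mathcal T(m)$, where $m=1$ on $(0,\pi)$ and $m=1/2$ on $(-\pi,0)$. The function $\tilde m=(2\pi)^{-1}\log|\tan(\omega/2)|$ is unbounded, and $2\|X_0\|$ dominates the modulus of its Fejér mean at every point. Hence $\|X_0\|\to\infty$ as $d\to\infty$. Since $M_0\succeq I/2$,
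$$\|M_1\|\ge\tfrac12(\rho_0\|X_0\|-1)^2>1+4/\rho_0$$
for large $d$.

In both cases, Lemma 1(iii) applies. Finally, $\|\Sigma_t\|\ge\|M_t\|$ because $A\preceq I$, and $2\,\mathrm{KL}_t\ge\|M_t\|-1-\log\|M_t\|$. ∎

### S4.3. Lower bound in Theorem 2

Fix $0<x_0<b<\xi_2<\xi$ and $\eta>0$. By Lemma S4, there is a $\tau_0$ such that $f(\tau_0,\cdot)\ge\sec^2x_0-\eta$ on an interval around $x_0$.

Repeat the construction of Lemma S5 with this $b$ and $\tau_0$, but with $m_N=0$ on $[b,2]$. The proofs of (a)–(c) are unchanged, and now $Z_t\le K$ for all $t\le N$. Define $n$ and $M_0$ as in S4.2. The first phase did not use the assumption $\|M_t\|\le5/\rho$, and it now covers all $t\le N$. Therefore $\|\Delta_N\|_F\le e^{2\ell^2}$.

The Fejér argument gives at least $\exp\{(\xi_2-b)/(2\varepsilon)\}$ orthonormal vectors $v_j$ with
$$v_j^*\mathcal T(m_N)v_j\ge\sec^2x_0-\eta-o(1).$$
As $\ell^2=o(1/\varepsilon)$, at least one of them satisfies $|v_j^*\Delta_Nv_j|=o(1)$. Hence $\|M_N\|\ge\sec^2x_0-\eta-o(1)$. Letting $x_0\uparrow\xi$ and $\eta\downarrow0$ completes the proof. ∎

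## S5. Log-concave posteriors and other updates

### S5.1. Proof of Theorem 3

Write $A^{-1}=LL^\top$ with $L$ lower triangular. The change of variables $\theta\mapsto L^{-1}\theta$ commutes with (1), so we may assume $A=I$. Note that $\rho\kappa\le1/9$.

Suppose that $\Sigma_t\preceq2I$. Then $\|M_t\|\le2\kappa$, and Lemma 2(i) gives $\|X_t\|\le\kappa(3+\pi^{-1}\log d)$. Thus $\rho\|X_t\|^2\le1$, and (2) yields
$$(1+\rho)\Sigma_t-\rho\kappa\Sigma_t^2\preceq\Sigma_{t+1}\preceq(1+2\rho)\Sigma_t-\rho\Sigma_t^2 .$$
Both polynomials are increasing on $[0,2]$. Hence $\Sigma_{t+1}\preceq2I$, and the bound holds for all $t$. The smallest eigenvalue grows by a factor of at least $1+\rho/2$ while it is below $1/(2\kappa)$, and never returns below that level. So $\Sigma_t\succeq I/(2\kappa)$ for $t\ge t_0$.

Up to a constant, the divergence equals $\mathrm E V(\mu+C\zeta)-\sum_k\log C_{kk}$, where $\zeta\sim\mathrm N(0,I)$. The first term is 1-strongly convex and $\kappa$-smooth in $(\mu,C)$ (Challis and Barber, 2013; Domke, 2020). This follows from (A1) and the identity $\mathrm E\|\mu+C\zeta\|^2=\|\mu\|^2+\|C\|_F^2$. By Stein's lemma, its gradient at iteration $t$ consists of $g_t$ and the lower triangle of $A_tC_t$.

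Put $W=I-M_t$ and $Q=g_t^\top\Sigma_tg_t+\frac12\|W\|_F^2$. The diagonal of $C_t$ stays positive because $|\rho W_{kk}/2|\le1/9$. The step has squared Euclidean length at most $2\rho^2Q$. Smoothness and the inequality $\log(1+x)\ge x-x^2$ give
$$\mathrm{KL}_{t+1}-\mathrm{KL}_t\le-\rho Q+\rho^2(\kappa+\tfrac12)Q\le-\rho Q/2 .$$
For $t\ge t_0$, strong convexity gives
$$\mathrm{KL}_t-\mathrm{KL}_*\le\tfrac12\big(\|g_t\|^2+\|C_t^{-\top}W\|_F^2\big)\le2\kappa Q .$$
The two inequalities together prove the theorem. ∎

### S5.2. Proof of Theorem 4

Suppose that $0\prec M_t\preceq I$, and put $W=I-M_t$. Let $Y=I-\rho\Phi(W)$ for update (5), and let $Y$ be the transpose of this matrix for update (6). The diagonal entries $1-\rho W_{kk}/2$ are at least $1/2$, so $Y$ is invertible. In both cases,
$$M_{t+1}=Y^{-1}M_tY^{-\top},\qquad YY^\top\succeq I-\rho W\succeq M_t .$$
Hence $0\prec M_{t+1}\preceq I$.

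Let $H_t=-\log\det M_t\ge0$. Since $\mathrm{tr}\,W\ge1-\det M_t$,
$$H_{t+1}=H_t+2\sum_k\log(1-\rho W_{kk}/2)\le H_t-\rho\,\mathrm{tr}\,W\le H_t-\rho(1-e^{-H_t}).$$
Thus $H_t\to0$ and $M_t\to I$. Each step multiplies $A^{1/2}(\mu_t-\mu_*)$ by a matrix of norm $1-\rho\lambda_d(M_t)$, which tends to $1-\rho<1$. Therefore $\mathrm{KL}_t\to0$. ∎
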